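# Rooted Forest Layers and the Distance between the Ideals and the Antichains of a Poset

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a rooted forest, the Möbius function carries the convex hull of the ideals linearly onto the convex hull of the antichains. We ask how nearly an affine mapping can do this on an arbitrary finite poset. Let $r$ be the least number of consecutive layers, each a rooted forest or the dual of one, into which the poset can be cut. We show that the Banach–Mazur distance between the two polytopes lies between $r/16$ and $r^2$, and that both orders of growth occur. The distance from the first polytope to the class of all down-closed convex bodies lies between $r/16$ and $r$, and the bound $r$ is achieved by the Möbius functions of the layers. We also show that the two polytopes are at distance $O(h\log 2h)$ when the poset has height $h$.

## 1. Introduction

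Consider a poset $P=(V,\preceq)$ with $n\ge1$ elements. Write $\mathcal I(P)$ for its family of ideals (downward closed sets), $\mathcal A(P)$ for its family of antichains, and $\chi_X$ for the characteristic vector of $X\subseteq V$. Taking maximal elements identifies $\mathcal I(P)$ with $\mathcal A(P)$. A submodular function $f$ on this lattice therefore defines two polyhedra,

$$\mathrm P(f)=\{x\mid x(I)\le f(I)\ (I\in\mathcal I(P))\},\qquad \mathrm Q(f)=\{x\mid x(A)\le f(A)\ (A\in\mathcal A(P))\}.$$

The first is a submodular polyhedron, and the second was introduced by Faigle and Kern [6]. If $f$ equals $0$ on the empty set and $1$ elsewhere, their polars are

$$\mathrm O(P)=\operatorname{conv}\{\chi_I\mid I\in\mathcal I(P)\},\qquad \mathrm C(P)=\operatorname{conv}\{\chi_A\mid A\in\mathcal A(P)\}.\tag{1.1}$$

These are the *order polytope* and the *chain polytope*. By Stanley [11], $\mathrm O(P)$ consists of the nonincreasing functions $V\to[0,1]$, and $\mathrm C(P)$ consists of the nonnegative vectors whose sum on every chain is at most $1$.

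In a *rooted forest*, no element is covered by two different elements. Ando [2, Theorem 2.4] showed that the Möbius function $\mu$ of a rooted forest satisfies $\mu\chi_I=\chi_{\max(I)}$ for every ideal $I$. Hence

$$\mu\,\mathrm O(P)=\mathrm C(P)\qquad\text{if $P$ is a rooted forest.}\tag{1.2}$$

He used this mapping to reduce problems on $\mathrm Q(f)$ to problems on $\mathrm P(f)$. For other posets he obtained a correspondence that is only piecewise linear. It coincides with Stanley's transfer map.

Hibi and Li [9] proved that $\mathrm O(P)$ and $\mathrm C(P)$ are affinely equivalent exactly when no element has both an incomparable pair below it and an incomparable pair above it. Outside this class, the two polytopes have been related by piecewise linear mutations [10] and compared by their numbers of facets [7, 9]. Fujishige [8] related Faigle and Kern's problem to submodular flows.

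Our question is whether the linear equivalence survives approximately: *how close to $\mathrm O(P)$ can an affine image of $\mathrm C(P)$ be?* For convex bodies $K,K'\subseteq\mathbb R^V$, the *Banach–Mazur distance* $\operatorname{dist}(K,K')$ is the least $D\ge1$ such that

$$K\subseteq\Psi(K')\subseteq z+DK\tag{1.3}$$

for some affine bijection $\Psi$ and some vector $z$. It satisfies the multiplicative triangle inequality. A convex body $B\subseteq\mathbb R^V_+$ is *down-closed* if $0\le c\le c'\in B$ implies $c\in B$. Every chain polytope is down-closed. Put

$$\delta(P)=\operatorname{dist}(\mathrm O(P),\mathrm C(P)),\qquad \delta_0(P)=\inf_{B\text{ down-closed}}\operatorname{dist}(\mathrm O(P),B).$$

The theorem of Hibi and Li decides when $\delta(P)=1$. We know of no earlier study of the growth of $\delta(P)$.

A *layering* of $P$ is an ordered partition $V_1,\dots,V_k$ of $V$ such that every $V_1\cup\dots\cup V_i$ is an ideal. The *forest number* $r(P)$ is the least $k$ for which there is a layering in which each induced poset $P[V_i]$ is a rooted forest or the dual of one.

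**Theorem 1.1:** *Every finite poset satisfies*

$$\frac{r(P)}{16}\le\delta_0(P)\le r(P),\qquad \frac{r(P)}{16}\le\delta(P)\le r(P)^2.\tag{1.4}$$

Thus the two polytopes stay within bounded distance on a class of posets if and only if its members can be cut into boundedly many rooted forests and dual rooted forests. Both bounds on $\delta$ have the right order.

**Theorem 1.2:**

(i) *For every even $n$, some poset with $n$ elements has $r(P)\ge n/3$ and $n/48\le\delta(P)\le n$.*

(ii) *For every positive integer $k$, some poset has $r(P)\le k$ and $\delta(P)\ge k^2/4000$.*

Any two convex bodies in $\mathbb R^n$ are at distance $O(n\log^4 n)$ by Bizeul and Klartag [4]. So the two polytopes of one poset can be as far apart as any two convex bodies, up to logarithmic factors. In terms of the *height*, the largest size of a chain, we have the following bound.

**Theorem 1.3:** *If $P$ has height $h$, then $\delta(P)=O(h\log 2h)$, with an absolute implied constant.*

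Section 2 derives the upper bounds in (1.4) from Möbius functions, and Section 3 proves the lower bounds. Section 4 contains Theorem 1.3 and Theorem 1.2(i). The posets of Theorem 1.2(ii) are constructed in Section 5.

## 2. Möbius functions on layers

**Proposition 2.1:** *We have $\delta_0(P)\le r(P)$ and $\delta(P)\le r(P)^2$.*

(Proof) Take a layering $V_1,\dots,V_r$ attaining $r=r(P)$, and put $R=\prod_i\mathrm O(P[V_i])$. Then $\mathrm O(P)\subseteq R$. Adding $r-i$ to the coordinates in $V_i$, for each $i$, translates $R$ into $r\mathrm O(P)$. Hence $\operatorname{dist}(\mathrm O(P),R)\le r$.

Let $F$ be the disjoint union of the layers, with the order reversed on those that are not rooted forests. Replacing $d(v)$ by $1-d(v)$ on the reversed layers maps $R$ onto $\mathrm O(F)$. Since $F$ is a rooted forest, (1.2) gives $\operatorname{dist}(\mathrm O(P),\mathrm C(F))\le r$. This is the first inequality.

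Each chain of $F$ is a chain of $P$, and each chain of $P$ is a union of at most $r$ chains of $F$. Thus $\mathrm C(P)\subseteq\mathrm C(F)\subseteq r\mathrm C(P)$, and the second inequality follows. □

A set $Z\subseteq V$ is *convex* if $u\preceq v\preceq w$ and $u,w\in Z$ imply $v\in Z$. Layers are convex, and the Hasse diagram of a convex set is an induced subgraph of that of $P$. Cycles in Hasse diagrams are understood as undirected.

**Lemma 2.2:** *If the Hasse diagram of $P$ has no cycle, then $r(P)\le2$.*

(Proof) Choose a root in each component of the diagram, so that every other element has a parent. Let $V^+$ be the set of elements that cover their parent, and let $V^-=V-V^+$.

Consider an edge of the diagram. If the child is its lower end, that end lies in $V^-$. If the child is its upper end, that end lies in $V^+$. So no edge leads upward from $V^+$ to $V^-$, and $V^-$ is an ideal.

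Within $V^-$ an element can be covered only by its parent. Within $V^+$ an element can cover only its parent. Hence $P[V^-]$ is a rooted forest and $P[V^+]$ is the dual of one. □

A *diamond* consists of elements $u,x,y,w$ with $u\prec x\prec w$ and $u\prec y\prec w$, where $x$ and $y$ are incomparable. A *crown* will mean a convex set whose Hasse diagram is a single cycle with at least two minimal elements.

**Lemma 2.3:** *A convex set whose Hasse diagram has a cycle contains a diamond or a crown.*

(Proof) Let $Z$ be a minimal convex subset containing a cycle $\Gamma$. Deleting a minimal or maximal element preserves convexity. Hence every such element of $Z$ lies on every cycle in $Z$.

Suppose that $Z$ has an edge outside $\Gamma$, and extend it to a maximal chain of $Z$. Both ends of this chain lie on $\Gamma$. So the chain contains a path through the edge that meets $\Gamma$ only at its ends $a\prec b$. This path and $\Gamma$ form three cycles, which have only $a$ and $b$ in common. Therefore $a$ is the least and $b$ the greatest element of $Z$. Since $Z$ is not a chain, it contains a diamond.

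Otherwise the diagram of $Z$ is $\Gamma$. Then $Z$ is a crown, or it has a least and a greatest element and again contains a diamond. □

## 3. The lower bound

In this section $B$ is a down-closed convex body and

$$\mathrm O(P)\subseteq\Psi(B)\subseteq z+D\,\mathrm O(P).\tag{3.1}$$

Put $\Lambda=\Psi^{-1}$ and $G=\Psi-z$. Then $\Lambda$ maps $\mathrm O(P)$ into $B$, and $G$ maps $B$ to nonincreasing functions with values in $[0,D]$. Define

$$\eta=-z=G(\Lambda(0)),\qquad \kappa=G(0),\qquad p=\eta+\kappa.$$

These three functions are nonnegative and nonincreasing. Since $\eta+\chi_V=G(\Lambda(\chi_V))$, the values of $p$ lie in $[0,2D-1]$. We will obtain a layering from the level sets of $p$.

For a pair $e=(v,w)$ with $v\prec w$, write $\partial_ed=d(v)-d(w)$. An ideal $I$ *cuts* $e$ if $\partial_e\chi_I=1$.

Suppose that $d\in\mathrm O(P)$ and $0\le c\le\Lambda(d)$. Both $c$ and $\Lambda(d)-c$ lie in $B$. Since $G$ is affine,

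$$G(c)+G(\Lambda(d)-c)=d+p.\tag{3.2}$$

Both terms on the left are nonincreasing, so

$$0\le\partial_eG(c)\le\partial_ed+\partial_ep.\tag{3.3}$$

The next lemma is a quantitative use of the classical Riesz decomposition property of the orthant (cf. [1]).

**Lemma 3.1:** *For any ideals $I,J$ there is a nonincreasing function $g$ with the following properties for every pair $e$.*

(i) *Unless both $I$ and $J$ cut $e$, we have $\partial_eg\le\partial_ep$.*

(ii) *Suppose that $I$ cuts $e$ and that*

$$\chi_I-\chi_J=\chi_{I_1}+\chi_{I_2}-\chi_{J_1}-\chi_{J_2}\tag{3.4}$$

*for ideals $I_1,I_2,J_1,J_2$, where neither $I_1$ nor $I_2$ cuts $e$. Then $\partial_eg\ge1-\partial_ep$.*

(Proof) Let $c$ be the coordinatewise minimum of $\Lambda(\chi_I)$ and $\Lambda(\chi_J)$, and let $g=G(c)$. Statement (i) follows from (3.3).

The coefficients on each side of (3.4) sum to zero, so $\Lambda$ preserves this relation. Hence

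$$c':=\Lambda(\chi_I)-c=(\Lambda(\chi_I)-\Lambda(\chi_J))^+\le\Lambda(\chi_{I_1})+\Lambda(\chi_{I_2}).$$

Write $c'=c_1+c_2$ with $0\le c_i\le\Lambda(\chi_{I_i})$. By (3.3),

$$\partial_eG(c')=\partial_eG(c_1)+\partial_eG(c_2)-\partial_e\kappa\le2\partial_ep.$$

Now (3.2) gives $\partial_eg=1+\partial_ep-\partial_eG(c')\ge1-\partial_ep$. □

**Lemma 3.2:** *On every diamond and every crown, the largest and smallest values of $p$ differ by at least $1/4$.*

(Proof) Denote this difference by $\varepsilon$.

(Diamond:) Let $J$ be the set of elements strictly below $x$ or strictly below $y$, and let $I=J\cup\{x\}$. Then $I$ cuts $(u,y)$, and (3.4) holds with $I_1=J\cup\{x,y\}$, $J_1=J\cup\{y\}$ and $I_2=J_2=\emptyset$. Moreover, $I$ does not cut $(u,x)$ and $J$ does not cut $(x,w)$. Lemma 3.1 gives

$$1-\varepsilon\le g(u)-g(y)\le g(u)-g(w)=\partial_{(u,x)}g+\partial_{(x,w)}g\le p(u)-p(w)=\varepsilon.$$

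Thus $\varepsilon\ge1/2$.

(Crown:) Let $Z$ be the crown, and let $I_0$ be the set of elements outside $Z$ that lie below an element of $Z$. By convexity, $X\cup I_0$ is an ideal of $P$ for every ideal $X$ of $P[Z]$. Adding $I_0$ preserves (3.4), so we may work with ideals of $P[Z]$.

List the minimal and maximal elements in cyclic order as $a_1,b_1,\dots,a_m,b_m$, with $m\ge2$ and indices modulo $m$. The cycle ascends from $a_i$ to $b_i$ and descends from $b_i$ to $a_{i+1}$. Let $e_i$ be the first edge of the ascending path from $a_i$, and let $R_i$ be the set of elements of this path other than $a_i$. Choose a set $S$ of $\lfloor m/2\rfloor\ge m/3$ indices, no two cyclically consecutive. We apply Lemma 3.1 to

$$I=\{a_i\mid i\in S\},\qquad J=Z-\bigcup_{i\in S}R_i.$$

An edge of the descending path from $b_i$ is cut by $I$ only if $i+1\in S$, and by $J$ only if $i\in S$. So none is cut by both. By (i), the sum of $\partial_eg$ over all descending edges is at most $m\varepsilon$.

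Let $i\in S$, and let $X_i$ be the ideal of $P[Z]$ generated by $b_i$. Then $I$ cuts $e_i$, and (3.4) holds for the ideals

$$I_1=I-\{a_i\},\quad I_2=X_i,\quad J_1=X_i-R_i-\{a_i\},\quad J_2=J\cup R_i.$$

Neither $I_1$ nor $I_2$ cuts $e_i$. By (ii) and the monotonicity of $g$, the sum of $\partial_eg$ over all ascending edges is at least $|S|(1-\varepsilon)$.

Both sums equal $\sum_i(g(a_i)-g(b_i))$. Hence $|S|(1-\varepsilon)\le m\varepsilon$, which gives $\varepsilon\ge1/4$. □

(Proof of Theorem 1.1) Partition $V$ according to the value of $\lfloor4p(v)\rfloor$, in decreasing order. This is a layering with at most $4(2D-1)+1\le8D$ layers. On each layer $p$ varies by less than $1/4$. By Lemmas 3.2 and 2.3, no layer has a cycle in its Hasse diagram.

Splitting each layer by Lemma 2.2 gives $r(P)\le16D$. Therefore $r(P)/16\le\delta_0(P)\le\delta(P)$. The upper bounds are Proposition 2.1. □

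## 4. Posets of given height

### 4.1. The upper bound

Say that $P$ *fits in* $\beta>0$ if there is an affine bijection $\Psi$ such that $\Psi(\mathrm C(P))$ contains $\mathrm O(P)$ and lies in a translate of $[0,\beta]^V$.

**Lemma 4.1:** *Let $V_1,\dots,V_s$ be any partition of $V$. If each $P[V_i]$ has height at most $h_i$ and fits in $\beta_i$, then $\delta(P)\le\bigl(\sum_i\sqrt{h_i\beta_i}\bigr)^2$.*

(Proof) Let $\Psi_i$ be the mapping for $P[V_i]$. Choose numbers $t_i$ proportional to $\sqrt{h_i\beta_i}$ with sum $1$, and define $\Psi$ by $\Psi(c)|_{V_i}=\Psi_i(c|_{V_i}/t_i)$.

For $d\in\mathrm O(P)$, write $d|_{V_i}=\Psi_i(c_i)$ with $c_i\in\mathrm C(P[V_i])$. Extending each $c_i$ by zero, we have $c=\sum_it_ic_i\in\mathrm C(P)$ and $\Psi(c)=d$. So $\mathrm O(P)\subseteq\Psi(\mathrm C(P))$.

On the other hand, $\Psi(\mathrm C(P))$ lies in a box with side lengths $\tau(v)=\beta_i/t_i$ for $v\in V_i$. Let $\bar\tau(v)$ be the largest $\tau$-weight of a chain with least element $v$. For $v\prec w$ we have $\bar\tau(v)-\tau(v)\ge\bar\tau(w)$. Hence every point of the translated box $\prod_v[\bar\tau(v)-\tau(v),\bar\tau(v)]$ is nonnegative and nonincreasing. Its values are at most $\sum_ih_i\beta_i/t_i=\bigl(\sum_i\sqrt{h_i\beta_i}\bigr)^2$. □

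**Lemma 4.2:** *Suppose that $V$ is partitioned into $w$ chains.*

(i) *$P$ fits in $w$.*

(ii) *If each of these chains has $k$ elements and $P$ has height at most $2k$, then $P$ fits in $288H$, where $H=\sum_{i=1}^{2k}1/i$.*

(Proof) (i) Let $F$ be the disjoint union of the chains, and let $\zeta$ be the inverse of its Möbius function. By (1.2),

$$\mathrm O(P)\subseteq\mathrm O(F)=\zeta\mathrm C(F)\subseteq w\zeta\mathrm C(P)\subseteq w\zeta\mathrm C(F)\subseteq[0,w]^V.$$

(ii) Partition $V$ into $2k$ antichains, possibly empty, called levels and numbered modulo $2k$. We first choose a starting level by the argument of the cycle lemma [5].

For one of the $w$ chains, define $S:\mathbb Z\to\mathbb Z$ by $S(0)=0$ and by letting $S(t)-S(t-1)$ be $3$ if the chain meets level $t$, and $-1$ otherwise. Then $S(t+2k)=S(t)+2k$. Call $s$ *good* for the chain if $S(t)\ge S(s)$ for all $t>s$. The first good integer $s'>s$ minimizes $S$ over all $t>s$, so $S(s')\le S(s)+3$. Consequently at least a third of the residues are good.

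By averaging, fix an $s$ that is good for at least $w/3$ chains. Group the chains into *bundles* of at most three, each containing a chain for which $s$ is good. An element $v$ in level $t$ receives the rank $\rho(v)\in\{1,\dots,2k\}$ congruent to $t-s$.

In each bundle, the $i$-th smallest rank is at most $4i$. This is clear if $4i>2k$. Otherwise $S(s+4i)\ge S(s)$ shows that the good chain meets at least $i$ of the $4i$ levels after $s$.

On each of the chains $x_1\prec\dots\prec x_k$, take the orthogonal cosine basis

$$x_t\mapsto\cos\bigl(\alpha_j(t-\tfrac12)\bigr),\qquad \alpha_j=(j-1)\pi/k\quad(j=1,\dots,k).$$

For $j\ge2$, the $j$-th coefficient of $\chi_{\{x_1,\dots,x_q\}}$ is $\sin(\alpha_jq)/(k\sin(\alpha_j/2))$, which has absolute value at most $1/(j-1)$. The first coefficient is the mean. By convexity, the $j$-th coefficient of any $d\in\mathrm O(P)$ on this chain has absolute value at most $2/j$.

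In each bundle, list the basis vectors by increasing $j$, list the elements by increasing rank, and match the two lists. The $i$-th vector has $j\ge i/3$, and the $i$-th element has rank at most $4i$. We obtain a basis $(u_v)_{v\in V}$ of $\mathbb R^V$ in which $u_v$ is supported on the bundle of $v$ and has entries in $[-1,1]$. The coefficient of $u_v$ in any $d\in\mathrm O(P)$ has absolute value at most $24/\rho(v)$. Put

$$\Psi(c)=\sum_{v\in V}\Bigl(48Hc(v)-\frac{24}{\rho(v)}\Bigr)u_v.$$

Every $d\in\mathrm O(P)$ equals $\Psi(c)$ for some $c$ with $0\le c(v)\le1/(H\rho(v))$. The elements of a chain have distinct ranks, so $c\in\mathrm C(P)$. Conversely, any $c\in\mathrm C(P)$ has sum at most $3$ on a bundle. Hence all entries of $\Psi(c)-\Psi(0)$ lie in $[-144H,144H]$. □

(Proof of Theorem 1.3) Let $k$ run downward through the powers of two not exceeding $h$. At stage $k$, remove chains of exactly $k$ elements for as long as possible. The elements removed at this stage induce a poset of height less than $2k$, and nothing remains after stage $1$. Lemmas 4.1 and 4.2(ii) give

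$$\delta(P)\le576\,(1+\log2h)\Bigl(\sum_k\sqrt k\Bigr)^2=O(h\log2h).\qquad\square$$

### 4.2. Examples

(Proof of Theorem 1.2(i)) Take $n/2$ levels of two incomparable elements, each level lying entirely below the next. A convex set that meets three levels, or contains two full levels, has a cycle in its Hasse diagram. Rooted forests and their duals have no such cycle, so each layer has at most three elements. Thus $r(P)\ge n/3$, and $\delta(P)\ge n/48$ by Theorem 1.1.

The poset has height $n/2$ and is a union of two chains. Lemmas 4.1 and 4.2(i) give $\delta(P)\le n$. □

This example also shows that Theorem 1.3 is sharp up to its logarithmic factor. We do not know whether that factor is needed.

**Remark 4.3:** Let $P$ be the product of chains with $a$ and $b$ elements, where $a\le b$. Its two polytopes are the Gelfand–Tsetlin and Feigin–Fourier–Littelmann–Vinberg polytopes of a fundamental weight (cf. [3]). The $a$ rows form a layering by chains. A convex set containing two diagonal elements $(i,i)$ and $(j,j)$ has a cycle, so $r(P)=a$. Hence $a/16\le\delta(P)\le a^2$ for every $b$, and $\delta(P)=O(a\log2a)$ when $b=a$. □

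## 5. Posets at quadratic distance

We now prove Theorem 1.2(ii). Since $\delta(P)\ge1$ always holds, we may assume $k\ge20$.

### 5.1. Construction

Choose an integer $L\ge100$, sufficiently large in terms of $k$, and put $h=kL$ and $\Delta=2k^2L$. Then choose a sufficiently large multiple $N$ of $L$, and put $n=kN$ and $M=\Delta N$.

Let $V_1,\dots,V_k$ be disjoint sets of size $N$. Divide each into chains of $L$ elements, called *blocks*. A pair of consecutive elements of a block is a *block edge*. We also take an indexed family of $M$ *threads*, each a chain $x_1\prec\dots\prec x_k$ with $x_t\in V_t$.

Let $P$ be the poset generated by the blocks and threads. Each $P[V_t]$ is a disjoint union of chains. Hence $r(P)\le k$, and $P$ has height at most $h$.

Write $\deg(v)$ for the number of threads through $v$. For a set $S$ of threads, let $P_{-S}$ be the poset on $V$ generated without them. Given permutations $\sigma,\sigma'$ of $V$, call a thread $\theta$ *$(\sigma,\sigma')$-bad* if it contains distinct elements $j,j'$ with $\sigma(j)\preceq\sigma'(j')$ in $P_{-\{\theta\}}$.

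**Lemma 5.1:** *For large $N$, the threads can be chosen so that:*

(i) *at most $n/20$ elements have degree less than $\Delta/2$;*

(ii) *any two elements in consecutive layers lie together on at most two threads;*

(iii) *for every $\sigma,\sigma'$, at most $M/16$ threads are $(\sigma,\sigma')$-bad.*

(Proof) Choose the threads independently and uniformly. Each degree is binomial with mean $\Delta$. By the inequalities of Chebyshev and Markov, (i) fails with probability at most $80/\Delta<1/2$. Property (ii) fails with probability at most $kM^3/N^4=o(1)$. Since $\Pr(\deg(v)\ge t)\le\Delta^t/t!$, all degrees are at most $\log N$ with probability $1-o(1)$.

Suppose that (iii) fails for $\sigma,\sigma'$. The badness of a thread is witnessed by an upward path, which uses at most $k-1$ other threads. Select each thread independently with probability $1/k$. With probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(3k)$, a given bad thread is selected and none of the threads in its witness is. Hence there is a set $S$ of at least $M/(48k)$ threads such that

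$$\text{each }\theta\in S\text{ contains distinct }j,j'\text{ with }\sigma(j)\preceq\sigma'(j')\text{ in }P_{-S}.\tag{5.1}$$

Now fix $\sigma,\sigma'$ and the index set $S$. Condition on the threads outside $S$, assuming that they give degrees at most $\log N$. In $P_{-S}$, each element then has at most $q=k(L\log N)^k$ upper bounds. The threads in $S$ are independent, and each has the property in (5.1) with probability at most $k^2q/N\le N^{-1/2}$.

Thus the probability that (iii) fails while all degrees are at most $\log N$ is bounded by

$$n^{2n}\,2^M\,N^{-M/(96k)}=\exp\Bigl(\bigl(2k-\tfrac{\Delta}{96k}\bigr)N\log N+O(N)\Bigr).$$

This tends to zero because $\Delta>192k^2$. □

### 5.2. The estimate

(Proof of Theorem 1.2(ii)) Fix threads as in Lemma 5.1. Take (3.1) with $B=\mathrm C(P)$ and $D=\delta(P)$, and keep the notation of Section 3. By Proposition 2.1, $D\le k^2$. Write

$$G(c)=\kappa+\sum_{j\in V}c(j)u_j,\qquad \Lambda(d)=(\ell_j(d))_{j\in V}.$$

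We will attach a separate block edge to most coordinates $j$, and show that $\ell_j$ is at least of order $k/D$ on ideals cutting that edge. We then find one ideal that cuts many of the edges attached to a single thread.

Adjoin a least element $\hat0$ and a greatest element $\hat1$ to $P$, and let $E$ be the set of cover pairs of the enlarged poset. Extend points $d$ of $\mathrm O(P)$ by $d(\hat0)=1$ and $d(\hat1)=0$. The inequalities $\partial_ed\ge0$, $e\in E$, define the facets of $\mathrm O(P)$, a different facet for each $e$ [11].

Each $\ell_j$ is affine and nonnegative on $\mathrm O(P)$. Also, the constant $1$ is the sum of $\partial_ed$ along a maximal chain. Farkas' lemma therefore gives

$$\ell_j(d)=\sum_{e\in E}y(j,e)\,\partial_ed,\qquad y(j,e)\ge0.\tag{5.2}$$

Put $m_j=\sum_ey(j,e)>0$, and choose $e(j)\in E$ maximizing $y(j,e)$.

**Claim 1:** There is a set $U\subseteq V$ with $|U|\ge0.9n$ such that the $e(j)$, $j\in U$, are distinct block edges and $y(j,e(j))\,\partial_{e(j)}u_j\ge2/3$.

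(Proof of Claim 1) For a block edge $e$, put $a(e,j)=(\partial_eu_j)^+$ and $\omega(e,j)=a(e,j)y(j,e)$. For every $d\in\mathrm O(P)$,

$$\Bigl|\sum_ja(e,j)\ell_j(d)-\partial_ed\Bigr|\le\partial_ep.\tag{5.3}$$

The upper estimate is (3.3), applied to the restriction of $\Lambda(d)$ to the coordinates with $\partial_eu_j>0$. The lower estimate follows from $\sum_j\ell_j(d)u_j=d+\eta-\kappa$.

We draw three consequences. First, let $e=(v,w)$ and $I=\{x\in V\mid x\prec w\}$. The ideal $I$ cuts $e$, while the ideals $I-\{v\}$ and $I\cup\{w\}$ do not. Every other member of $E$ cut by $I$ is cut by one of these two. So

$$y(j,e)\le\ell_j(\chi_I)\le y(j,e)+\ell_j(\chi_{I-\{v\}})+\ell_j(\chi_{I\cup\{w\}}),$$

and (5.3) yields

$$1-3\partial_ep\le\sum_j\omega(e,j)\le1+\partial_ep.\tag{5.4}$$

Second, if $e\ne e(j)$, these pairs define different facets, so some ideal cuts $e(j)$ but not $e$. Applying (5.3) to it gives

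$$\omega(e,j)\le a(e,j)\,y(j,e(j))\le\partial_ep\qquad(e\ne e(j)).\tag{5.5}$$

Third, let $d^*(v)$ be the largest size of a chain of $P$ with least element $v$, divided by $h+1$. Then $\partial_{e'}d^*\ge1/(h+1)$ for all $e'\in E$, and hence $m_j\le(h+1)\ell_j(d^*)$. By (5.3),

$$\sum_ja(e,j)m_j\le(h+1)\,\partial_e(d^*+p).\tag{5.6}$$

Put $\varepsilon=L^{-2/3}$, and call a block edge *flat* if $\partial_e(d^*+p)\le\varepsilon$. The nonincreasing function $d^*+p$ has values in $[0,2k^2]$, so a block has at most $2k^2L^{2/3}$ edges that are not flat. There are thus $(1-o(1))n$ flat edges. Here and in the rest of this claim, $o(1)$ refers to $L\to\infty$ with $k$ fixed, uniformly in $N$.

Let $\sum'$ denote summation over the pairs $(e,j)$ with $e$ flat and $e\ne e(j)$. For these pairs, (5.5) gives

$$\omega(e,j)^2\le\varepsilon\,a(e,j)m_j\cdot\frac{y(j,e)}{m_j}.$$

The Cauchy–Schwarz inequality and (5.6) now give

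$${\sum}'\omega(e,j)\le\Bigl(\varepsilon{\sum}'a(e,j)m_j\Bigr)^{1/2}\Bigl({\sum}'\frac{y(j,e)}{m_j}\Bigr)^{1/2}\le n\varepsilon\sqrt{kL+1}=o(1)\,n.$$

By (5.4), the sum of $\omega(e(j),j)$ over all $j$ with $e(j)$ flat is therefore at least $(1-o(1))n$. It has at most $n$ terms, each at most $1+\varepsilon$. For large $L$, at least $0.9n$ of the terms are at least $2/3$. Let $U$ be their index set. Two members of $U$ cannot share an edge, by (5.4) and $4/3>1+\varepsilon$. □

For $j\in U$ write $e(j)=(v_j,w_j)$. A block edge is determined by either end, so $j\mapsto v_j$ and $j\mapsto w_j$ are injective.

**Claim 2:** There is a set $U'\subseteq U$ with $|U'|\ge n/2$ such that every $j\in U'$ satisfies $\deg(j)\ge\Delta/2$ and $y(j,e(j))\ge k/(240D)$.

(Proof of Claim 2) For every $X\subseteq V$ we have $\chi_X/h\in\mathrm C(P)$, so $G(\chi_X/h)(v)\in[0,D]$. Comparing $X=\{j\mid u_j(v)>0\}$ with its complement gives

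$$\sum_j|u_j(v)|\le hD\qquad(v\in V).\tag{5.7}$$

The function $\kappa+u_j=G(\chi_{\{j\}})$ is nonincreasing. So if $v'$ immediately precedes $v_j$ on a thread, then

$$u_j(v_j)^+\le|u_j(v')|+\kappa(v')-\kappa(v_j).$$

Sum this over all $j\in U$ with $v_j\notin V_1$ and all threads through $v_j$. Each pair $(j,v')$ occurs at most twice, by Lemma 5.1(ii). Each step of each thread occurs at most once, and the decrements of $\kappa$ along a thread total at most $D$. By (5.7),

$$\sum_{j\in U,\ v_j\notin V_1}\deg(v_j)\,u_j(v_j)^+\le2nhD+MD=2\Delta ND.$$

Hence at most $n/20$ of these indices have both $\deg(v_j)\ge\Delta/2$ and $u_j(v_j)>80D/k$. Using successors on threads in the same way, at most $n/20$ indices $j\in U$ with $w_j\notin V_k$ have both $\deg(w_j)\ge\Delta/2$ and $-u_j(w_j)>80D/k$.

Delete these two sets from $U$. Delete also the at most $2N\le n/10$ indices whose edge lies in $V_1$ or $V_k$. Finally, delete the at most $3n/20$ indices for which $j$, $v_j$ or $w_j$ has degree less than $\Delta/2$. At least $0.55n$ indices remain. Each satisfies $\partial_{e(j)}u_j\le160D/k$, and Claim 1 gives the required bound. □

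Extend $j\mapsto w_j$ and $j\mapsto v_j$ to permutations $\sigma$ and $\sigma'$ of $V$, and let $\iota$ be the identity. By Lemma 5.1(iii), at most $M/8$ threads are $(\sigma,\sigma')$-bad or $(\iota,\iota)$-bad. There are at least $n\Delta/4=kM/4$ incidences between $U'$ and the threads, and the bad threads account for at most $kM/8$ of them. So some thread $\theta$ is bad in neither sense and has $|\theta\cap U'|\ge k/8$.

Order the block edges by writing $(v,w)<(v',w')$ when $w\preceq v'$.

**Claim 3:** No three of the edges $e(j)$, $j\in\theta\cap U'$, form a chain.

(Proof of Claim 3) Suppose that $w_j\preceq v_{j'}$ and $w_{j'}\preceq v_{j''}$. Take upward paths for these two relations. Since $\theta$ is not $(\sigma,\sigma')$-bad, both paths use steps of $\theta$. Let $x$ be the end of the last such step on the first path, and let $x'$ be the start of the first such step on the second. Then

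$$x\preceq v_{j'}\prec w_{j'}\preceq x'\qquad\text{in }P_{-\{\theta\}}.$$

Since $x,x'\in\theta$, the thread is $(\iota,\iota)$-bad, a contradiction. □

By Claim 3, these edges split into two antichains, so at least $k/16$ of them are pairwise incomparable. The ideal $I$ generated by the lower ends of those edges cuts each of them. Since $\theta$ is a chain and $\Lambda(\chi_I)\in\mathrm C(P)$, (5.2) and Claim 2 give

$$1\ge\sum_{j\in\theta}\ell_j(\chi_I)\ge\frac{k}{16}\cdot\frac{k}{240D}.$$

Therefore $\delta(P)=D\ge k^2/3840>k^2/4000$. □
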